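\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bD}{\mathbf D}
\newcommand{\bE}{\mathbf E}\newcommand{\bF}{\mathbf F}\newcommand{\bI}{\mathbf I}
\newcommand{\bK}{\mathbf K}\newcommand{\bL}{\mathbf L}\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}\newcommand{\bR}{\mathbf R}\newcommand{\bS}{\mathbf S}
\newcommand{\bT}{\mathbf T}\newcommand{\bU}{\mathbf U}\newcommand{\bV}{\mathbf V}
\newcommand{\bW}{\mathbf W}\newcommand{\bX}{\mathbf X}\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}\newcommand{\bPi}{\mathbf\Pi}\newcommand{\bPhi}{\mathbf\Phi}
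\newcommand{\bLa}{\mathbf\Lambda}\newcommand{\bGa}{\mathbf\Gamma}\newcommand{\bSi}{\mathbf\Sigma}
\newcommand{\bu}{\bm u}\newcommand{\bv}{\bm v}\newcommand{\bw}{\bm w}
\newcommand{\be}{\bm e}\newcommand{\bff}{\bm f}\newcommand{\bphi}{\bm\phi}
\newcommand{\ri}{\mathrm i}\newcommand{\eps}{\varepsilon}\newcommand{\cO}{\mathcal O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}

\title{Limits of Fast Diagonalisation for Preconditioning\\ Legendre Collocation of Elliptic Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Birkhoff preconditioners of Li, Gao, Jiao and Wang [arXiv:2609.39353] invert a separable approximation of an elliptic operator by fast diagonalisation. This paper determines how much more can be obtained from preconditioners of the same algebraic form. Consider Legendre collocation of degree $N$ for a uniquely solvable, uniformly elliptic Dirichlet problem on the square with continuous coefficients, and put $\rho=\max|a_{12}|/\sqrt{a_{11}a_{22}}$. We prove that every fast diagonalisation of real symmetric form, even with a correction of rank $o(N)$, leaves a condition number of at least $(1+\rho)/(1-\rho)-o(1)$. We attain this bound, in a quadrature-weighted norm and with such a correction, using an explicit orthogonal basis that does not depend on the coefficients. The optimal limit is therefore unaffected by contrast and nonseparability. Without mixed derivatives, the preconditioned matrix tends to the identity in that norm, and the same holds on the cube. With a mixed derivative on the square, no fast diagonalisation that is bounded in the discrete $H^2$ sense achieves this with a correction of rank $o(N)$, even if its bases are complex or ill-conditioned.
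\end{abstract}

\section{Introduction}

Collocation at Legendre--Gauss--Lobatto (LGL) points handles variable coefficients by pointwise evaluation, but its matrices are dense and ill-conditioned. On a $d$-dimensional tensor grid of degree $N$, one product with the collocation matrix takes $\cO(N^{d+1})$ operations. Fast diagonalisation \cite{LRT} supplies preconditioners at the same cost: one changes basis in each coordinate, multiplies by a diagonal matrix, and changes back. For separable operators this is a direct solver. For other operators it is usually applied to a separable surrogate; see \cite{MST,BF} for isogeometric and high-order finite element versions.

Building on the one-dimensional Birkhoff preconditioners of Wang et al.\ \cite{WSZ}, Li et al.\ \cite{LGJW} developed this approach for LGL collocation. Their surrogate is $-a(x)\partial_x^2-b(y)\partial_y^2$, where $a,b$ are directional averages of the diffusion coefficients $a_{11},a_{22}$. In two dimensions they confine the preconditioned eigenvalues to an annulus independent of $N$ \cite[Theorem 3.3]{LGJW}. Their computations remain effective for a separable coefficient of contrast $e^{24}$, and they stress the need to build the coefficients into the one-dimensional bases. The surrogate discards two things, however: the nonseparable part of $a_{11},a_{22}$, and the mixed derivative. We ask which of these losses is forced by the algebraic form of the preconditioner.

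Only the second one is, if a correction of rank $o(N)$ is allowed. Applying such a correction costs $o(N^{d+1})$ operations. For a uniquely solvable, uniformly elliptic Dirichlet problem on $\Omega=(-1,1)^2$ with coefficients in $C(\overline\Omega)$, put
\begin{equation}\label{rho}
\rho=\max_{\overline\Omega}\frac{|a_{12}|}{\sqrt{a_{11}a_{22}}}\in[0,1).
\end{equation}
We obtain three results.
\begin{itemize}
\item[(i)] We construct a real orthogonal basis, independent of the coefficients, that nearly diagonalises both the second-order differentiation matrix and multiplication by continuous functions (Theorem \ref{thm:basis}). With a correction of rank $\cO(N^{8/9})$, it gives a preconditioner $\bP$ for the collocation matrix $\bA$ such that
\[
\|\bI-\bA\bP\|_H\le\rho+o(1),
\]
where $\|\cdot\|_H$ is a quadrature-weighted norm (Theorem \ref{thm:upper} and Corollary \ref{cor:opt}). With no correction, GMRES in this norm attains any convergence factor above $\rho$, uniformly for large $N$ (Corollary \ref{cor:gmres}). For problems without mixed derivatives, the construction extends to the cube (Theorem \ref{thm:3d}).

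\item[(ii)] The value $\rho$ is optimal for the real symmetric form \eqref{SFD}, which contains the preconditioner of \cite{LGJW}. Every preconditioner of this form, plus any matrix of rank $o(N)$, leaves a condition number of at least
\[
\frac{1+\rho}{1-\rho}-o(1),
\]
both in the weighted norm and in the Euclidean norm of nodal values (Theorem \ref{thm:lower}). Separable surrogates can miss this optimum by any factor. For $a_{11}=e^{12xy}$, $a_{22}=e^{-12xy}$, $a_{12}=0$, they leave a weighted condition number of at least $e^{24}-o(1)$ (Proposition \ref{prop:sep}), whereas the one in (i) tends to $1$.

\item[(iii)] No choice of bases removes the mixed derivative. Allow arbitrary complex square matrices in the fast diagonalisation, requiring only that it be bounded in the discrete $H^2$ sense, and allow a correction of rank $o(N)$. Then $\|\bI-\bA\bP\|_H\to0$ is attainable if and only if $a_{12}\equiv0$ (Theorem \ref{thm:general}).
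\end{itemize}
These results are asymptotic. The limit in (i) is independent of the contrast, but the degree at which it is approached is not, and we report no numerical experiments.

The basis in (i) is built from the folding projections of Coifman and Meyer \cite{CM}. The closest precedents are Rochberg and Tachizawa \cite{RT}, who approximately diagonalise elliptic pseudodifferential operators in local trigonometric bases, and Bhowmik and Stolk \cite{BS}, who precondition with windowed Fourier frames. The latter find bounded condition numbers for periodic problems and outlying singular values for Dirichlet problems. Here we need an operator-norm estimate for the dense LGL matrix, including its boundary and aliased modes. For constant coefficients and Galerkin methods, the upper bound $(1+\rho)/(1-\rho)$ is the familiar result of dropping the mixed term; cf.\ \cite{BF}. The lower bound (ii) uses invariance under partial transposition, as in Peres' criterion \cite{Peres}, and (iii) uses an approximate version of Strassen's commutation relations for tensor slices \cite{Strassen}. We know of no earlier lower bound that covers all choices of bases.

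Section \ref{sec:tools} prepares the one-dimensional tools. Section \ref{sec:2d} treats the square, Section \ref{sec:3d} treats the cube, and Section \ref{sec:end} lists what remains open. The two longest proofs are in the appendices.

Vectors are bold italic and matrices bold upright. We write $\ip{\bu}{\bv}=\bv^{\rm H}\bu$, and $\|\cdot\|$ is the associated vector or matrix norm. A scalar function inside a matrix product stands for the diagonal matrix of its values at the interior nodes. Brackets $[\cdot,\cdot]$ denote a commutator, $n=N-1$, and $\cO(N^{-\infty})$ means $\cO(N^{-k})$ for every $k$. Constants $c,C>0$ never depend on $N$ or on the parameters $J,\eps$ used below, unless we say so.

\section{One-dimensional tools}\label{sec:tools}

After recalling some properties of the LGL matrices, we introduce a localised basis, used for the upper bounds, and spaces of wave packets, used for the lower bounds.

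\subsection{Symmetrised differentiation matrices}

Let $x_j=-\cos\theta_j$, $0<\theta_1<\dots<\theta_n<\pi$, be the interior LGL nodes, that is, the zeros of the derivative of the Legendre polynomial $L_N$. Let $\omega_j$ be their weights, and let $\bD^{(1)},\bD^{(2)}$ be the interior differentiation matrices. Set
\[
\bW=\diag(\omega_j),\quad \bX=\diag(x_j),\quad
\bD=\bW^{\frac12}\bD^{(1)}\bW^{-\frac12},\quad
\bL=-\bW^{\frac12}\bD^{(2)}\bW^{-\frac12}.
\]
Since $\omega_j=2/(N(N+1)L_N(x_j)^2)$, the classical formulas for the entries (see, e.g., \cite[Chapter 3]{STW}) become, for $i\ne j$,
\begin{equation}\label{entries}
D_{ij}=\frac{(-1)^{i+j}}{x_i-x_j},\quad D_{ii}=0,\qquad
L_{ij}=\frac{2(-1)^{i+j}}{(x_i-x_j)^2},\quad L_{ii}=\frac{N(N+1)}{3(1-x_i^2)}.
\end{equation}
For a function $f$, put $\bw[f]=(\omega_j^{1/2}f(x_j))_{j=1}^n$. Each $\bu\in\mathbb C^n$ equals $\bw[p]$ for a unique polynomial $p$ of degree at most $N$ with $p(\pm1)=0$. The exactness of LGL quadrature and its standard norm equivalence give
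\[
\|\bD\bu\|^2\le\|p'\|_{L^2}^2=\ip{\bL\bu}{\bu},\qquad
\|p\|_{L^2}^2\le\|\bu\|^2\le3\|p\|_{L^2}^2 .
\]
Together with \eqref{entries} and the min-max principle, this yields
\begin{equation}\label{basic}
\bD^\intercal=-\bD,\qquad \bD^\intercal\bD\le\bL=\bL^\intercal,\qquad
[\bL,\bX]=-2\bD,\qquad \lambda_k(\bL)\ge\frac{\pi^2k^2}{12},
\end{equation}
where $\lambda_k(\bL)$ is the $k$th smallest eigenvalue.

Put $h=\pi/(N+\frac12)$. The function $y(\theta)=(\sin\theta)^{3/2}L_N'(\cos\theta)$ solves $y''+(\pi^2h^{-2}-\frac34\sin^{-2}\theta)y=0$. Consider a $\theta$-interval on which $\sin\theta\ge\sigma\ge h$. By Sturm comparison, every closed subinterval of length $h(1+h^2\sigma^{-2})$ contains a node, and consecutive nodes in the interval satisfy
\begin{equation}\label{spacing}
h\le\theta_{j+1}-\theta_j\le h(1+h^2\sigma^{-2}).
\end{equation}
We also use the classical estimates (see \cite{Szego})
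\begin{equation}\label{weights}
cN^{-2}\le\omega_j\le CN^{-1},\qquad
N\omega_j=\pi(1-x_j^2)^{1/2}+o(1),
\end{equation}
the second uniformly for $x_j$ in compact subsets of $(-1,1)$.

\subsection{A localised basis that nearly diagonalises $\bL$}

Fix a smooth $b:\mathbb R\to[0,1]$ with $b=1$ on $(-\infty,-1]$ and $b(t)^2+b(-t)^2=1$. Given a cut point $z\in(-1,1)$ and $\eps>0$, put
\begin{equation}\label{params}
\sigma=\sqrt{1-z^2},\quad \delta=\eps\sigma^2,\quad \ell=h\sigma,
\qquad\text{and assume}\quad \eps\le\eps_0,\quad \ell\le\eps_0\delta,
\end{equation}
where $\eps_0$ is a sufficiently small absolute constant. Here $\ell$ is the mesh size near $z$ and $\delta$ is the width of the cut. Let $j_*$ be the half-integer with $x_{j_*-1/2}\le z<x_{j_*+1/2}$, and set
\[
y_j=\ell(j-j_*)\quad(j\in\mathbb Z),\qquad I_k=\{j:|x_j-z|\le k\delta\}.
\]
For $|x-z|\le10\delta$ we have $1-x^2=\sigma^2(1+\cO(\eps))$. By \eqref{spacing}, the nodes fill this interval with gaps $\ell(1+\cO(\eps))$. Hence
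\begin{equation}\label{grid}
|x_j-z-y_j|\le\delta/10\quad(j\in I_8),\qquad |y_j|>5\delta\quad(j\in\mathbb Z\setminus I_6).
\end{equation}
With $b_j=b(y_j/\delta)$, define the folding projection in the index variable by
\begin{equation}\label{fold}
(\bPi_z\bu)_j=b_j\bigl(b_ju_j+b_{2j_*-j}\,u_{2j_*-j}\bigr).
\end{equation}
On each pair $\{j,2j_*-j\}$ it projects orthogonally onto the unit vector $(b_j,b_{2j_*-j})$. It keeps the entries to the left of $I_2$ and annihilates those to the right. Thus it is an orthogonal projection both on $\ell^2(\mathbb Z)$ and on $\mathbb C^n$.

\begin{lem}\label{lem:fold}
Under \eqref{params}, there is an absolute constant $C$ such that
\[
\|[\bL,\bPi_z]\bu\|\le C\bigl(\eps\|\bL\bu\|+\eps^{-1}\delta^{-2}\|\bu\|\bigr),\qquad \bu\in\mathbb C^n.
\]
\end{lem}

The proof is in Appendix \ref{app:fold}. It compares $\bL$ near $z$ with a symmetric Toeplitz operator, which commutes with the reflection $j\mapsto2j_*-j$. Cutting at $J-1$ points now gives the basis.

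\begin{thm}\label{thm:basis}
There are absolute constants $J_0,C$ with the following property. For integers $J\ge J_0$ and $N\ge J^3$, there are real, mutually orthogonal projections $\bPhi_1,\dots,\bPhi_J$ with sum $\bI$ such that:
\begin{itemize}
\item[\rm(i)] vectors in the range of $\bPhi_k$ are supported in $\{j:|x_j-\bar z_k|<2/J\}$, where $\bar z_k=-1+(2k-1)/J$;
\item[\rm(ii)] the matrix $\bL'=\sum_k\bPhi_k\bL\bPhi_k$ satisfies
\begin{equation}\label{LL}
\|(\bL-\bL')\bu\|\le C\bigl(J^{-1}\min\{\|\bL\bu\|,\|\bL'\bu\|\}+J^7\|\bu\|\bigr);
\end{equation}
\item[\rm(iii)] for $t\ge J^7$, at most $C\sqrt t$ eigenvalues of $\bL'$ are less than or equal to $t$.
\end{itemize}
\end{thm}

\begin{proof}
Take $\eps=J^{-3/2}$ and $z_k=-1+2k/J$ for $1\le k<J$. At these points $\sigma^2\ge1/J$, so $J^{-5/2}\le\delta\le J^{-3/2}$ and $\ell/\delta=h/(\eps\sigma)\le\pi/J$. For large $J_0$, therefore, \eqref{params} holds and $2\delta<1/J$. The folding zones are then disjoint, so the projections
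\[
\bPi_0=\mathbf 0,\qquad \bPi_k=\bPi_{z_k}\quad(1\le k<J),\qquad \bPi_J=\bI
\]
have nested ranges. Their differences $\bPhi_k=\bPi_k-\bPi_{k-1}$ satisfy (i).

The sum $(\bL-\bL')\bu=\sum_k\bPhi_k[\bPhi_k,\bL]\bu$ is orthogonal, so Lemma \ref{lem:fold} gives
\[
\|(\bL-\bL')\bu\|\le C\sqrt J\bigl(J^{-3/2}\|\bL\bu\|+J^{13/2}\|\bu\|\bigr).
\]
Inserting $\|\bL\bu\|\le\|\bL'\bu\|+\|(\bL-\bL')\bu\|$ and absorbing the last term proves (ii).

On the span of the eigenvectors counted in (iii), \eqref{LL} gives $\ip{\bL\bu}{\bu}\le Ct\|\bu\|^2$. By \eqref{basic}, this span has dimension at most $C\sqrt t$.
\end{proof}

Diagonalising each symmetric block of $\bL'$ gives
\begin{equation}\label{Q}
\bL'=\bQ\diag(\lambda_1,\dots,\lambda_n)\bQ^\intercal,\qquad \bQ^\intercal\bQ=\bI,\qquad\lambda_i>0,
\end{equation}
where the $i$th column of the real matrix $\bQ$ lies in the range of one $\bPhi_k$. We assign to that column the position $\bar x_i=\bar z_k$. The matrix $\bQ$ depends only on $N$ and $J$.

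\subsection{Wave packets}

Let $\chi,\tilde\chi\in C_c^\infty(-1,1)$ be fixed, and let $f=\chi e^{\ri tx}$, $\tilde f=\tilde\chi e^{\ri t'x}$. Uniformly for $|t|,|t'|\le N/8$, and up to errors $\cO(N^{-\infty})$,
\begin{equation}\label{consistent}
\ip{\bw[f]}{\bw[\tilde f]}=\int_{-1}^1f\,\overline{\tilde f}\,{\rm d}x,\qquad
\bD\bw[f]=\bw[f'],\qquad \bL\bw[f]=-\bw[f''].
\end{equation}
Indeed, these identities are exact for polynomials of degree less than $N$ vanishing at $\pm1$, and $\|\bD\|,\|\bL\|$ grow polynomially. Such a polynomial approximates $f$ to $\cO(N^{-\infty})$ in $C^2[-1,1]$. To obtain it, multiply the Taylor polynomial of $e^{\ri tx}$ of degree $\lfloor N/2\rfloor$, whose error is exponentially small, by $1-x^2$ and by a Jackson approximant of $\chi/(1-x^2)$ of degree $\lfloor N/4\rfloor$.

\begin{lem}\label{lem:packets}
Let $\chi\in C_c^\infty(-1,1)$ be real with $\|\chi\|_{L^2}=1$, and put $\bw_t=\bw[\chi e^{\ri tx}]$. There are $\tau,C_\chi>0$, depending on $\chi$, such that the following hold for large $N$.
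\begin{itemize}
\item[\rm(i)] If $1\le|t|\le N/8$, then $\|\bw_t\|=1+\cO(N^{-\infty})$ and
\[
\|\bw_t-t^2\bL^{-1}\bw_t\|+\|\bL^{-\frac12}(\bD-\ri t)\bw_t\|\le C_\chi/|t|.
\]
\item[\rm(ii)] If $1\le m\le|\xi|$ and $|\xi|+m\tau\le N/8$, then every $\bv=\sum_{k=1}^mc_k\bw_{\xi+k\tau}$ satisfies
\begin{gather*}
C_\chi^{-1}\|\bm c\|\le\|\bv\|\le C_\chi\|\bm c\|,\\
\|(\bD-\ri\xi)\bv\|\le C_\chi m\|\bv\|,\qquad
\|(\bL-\xi^2)\bv\|\le C_\chi m|\xi|\|\bv\|.
\end{gather*}
\end{itemize}
We denote the $m$-dimensional space in {\rm(ii)} by $\mathcal V_\chi(\xi,m)$.
\end{lem}

\begin{proof}
Let $\bw_t',\bw_t''$ be the packets with amplitudes $\chi',\chi''$. By \eqref{consistent}, up to $\cO(N^{-\infty})$,
\[
(\bD-\ri t)\bw_t=\bw_t',\qquad
t^2\bL^{-1}\bw_t=\bw_t+2\ri t\bL^{-1}\bw_t'+\bL^{-1}\bw_t''.
\]
The second identity holds for every smooth compactly supported amplitude. Since $\|\bL^{-1}\|\le C$, it first gives $\bL^{-1}\bw_t=\cO(|t|^{-1})$ for every amplitude, and then $\bL^{-1}\bw_t=\cO(t^{-2})$ for every amplitude. A third application, together with $\|\bL^{-1/2}\bw_t'\|^2\le\|\bL^{-1}\bw_t'\|\|\bw_t'\|$, gives (i).

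Choose $\tau$ so that $|\chi|$ is bounded below on some interval of length $2\pi/\tau$. By Parseval's identity, $\psi=\chi\sum_kc_ke^{\ri k\tau x}$ satisfies $\|\psi\|_{L^2}\ge C_\chi^{-1}\|\bm c\|$ and $\|\psi^{(l)}\|_{L^2}\le C_\chi m^l\|\bm c\|$ for $l=0,1,2$. As $\bv=\bw[\psi e^{\ri\xi x}]$, part (ii) follows from \eqref{consistent}.
\end{proof}

\section{Optimal fast diagonalisation in two dimensions}\label{sec:2d}

\subsection{Setting and stability}

On $\Omega=(-1,1)^2$, with homogeneous Dirichlet conditions, consider
\begin{equation}\label{pde}
\mathcal Lu=-a_{11}u_{xx}-2a_{12}u_{xy}-a_{22}u_{yy}+q_1u_x+q_2u_y+su.
\end{equation}
Throughout this section we assume:
\begin{itemize}
\item[(H)] The coefficients are real and continuous on $\overline\Omega$, the symmetric matrix $(a_{kl})$ is positive definite on $\overline\Omega$, and $\mathcal L$ is injective on $H^2(\Omega)\cap H_0^1(\Omega)$.
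\end{itemize}
An operator in divergence form with $C^1$ diffusion is first expanded into \eqref{pde}, as in \cite{LGJW}.

Put $\bL_1=\bI\otimes\bL$, $\bL_2=\bL\otimes\bI$ and $\bK=\bL_1+\bL_2$, and define $\bD_1,\bD_2$ in the same way. We conjugate all matrices by $(\bW\otimes\bW)^{1/2}$. The Lagrange collocation matrix then becomes $\bA=\bA_2+\bA_1$, where
\[
\bA_0=a_{11}\bL_1+a_{22}\bL_2,\qquad
\bA_2=\bA_0-2a_{12}\bD_1\bD_2,\qquad
\bA_1=q_1\bD_1+q_2\bD_2+s.
\]
The Birkhoff formulation differs by a change of unknowns and gives the same preconditioned matrix \cite[Proposition 3.1]{LGJW}. We use two further norms,
\begin{equation}\label{norms}
\|\bu\|_H=\|(a_{11}a_{22})^{-\frac12}\bu\|,\qquad
\|\bu\|_E=\|N^{-1}(\bW\otimes\bW)^{-\frac12}\bu\|,
\end{equation}
with condition numbers $\kappa_H$ and $\kappa_E$. The first is uniformly equivalent to $\|\cdot\|$. For separable coefficients it is the weighted norm in the analysis of \cite{LGJW}. The second is a multiple of the Euclidean norm of the nodal values, so $\kappa_E$ is the condition number plotted there.

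By \eqref{basic},
\begin{equation}\label{lowerorder}
4\|\bD_1\bD_2\bu\|^2\le4\ip{\bL_1\bL_2\bu}{\bu}\le\|\bK\bu\|^2,\qquad
\|\bA_1\bu\|\le C\|\bK^{\frac12}\bu\|.
\end{equation}
Moreover, $\bK$ has at most $Ct$ eigenvalues below $t$. Consequently, for each $\eps>0$,
\begin{equation}\label{compact}
\|\bA_1\bu\|\le\eps\|\bK\bu\|\quad\text{on a subspace of codimension at most }C\eps^{-2}.
\end{equation}

The next two lemmas adapt arguments from \cite[Appendix A]{LGJW}. The nonseparable weight in $\|\cdot\|_H$ is what produces the constant $\rho$ of \eqref{rho}.

\begin{lem}\label{lem:mixed}
For all $\bu$, we have $\|2a_{12}\bD_1\bD_2\bu\|_H\le\rho\|\bA_0\bu\|_H$ and $\|\bK\bu\|\le C\|\bA_2\bu\|$.
\end{lem}

\begin{proof}
With $e=(a_{11}/a_{22})^{1/2}$,
\[
\|\bA_0\bu\|_H^2=\|e\bL_1\bu\|^2+\|e^{-1}\bL_2\bu\|^2+2\ip{\bL_1\bL_2\bu}{\bu}.
\]
The last term is nonnegative, so $\|\bK\bu\|\le C\|\bA_0\bu\|_H$. By Cauchy--Schwarz it is also at most the sum of the first two. Hence $\|\bA_0\bu\|_H^2\ge4\|\bD_1\bD_2\bu\|^2$ by \eqref{lowerorder}, which proves the first claim. The second follows from $\|\bA_2\bu\|_H\ge(1-\rho)\|\bA_0\bu\|_H$.
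\end{proof}

\begin{lem}\label{lem:stable}
There is $N_0$ such that $\|\bK\bu\|\le C\|\bA\bu\|$ for all $N\ge N_0$ and all $\bu$.
\end{lem}

\begin{proof}
Lemma \ref{lem:mixed} and \eqref{lowerorder} give
\begin{equation}\label{garding}
\|\bK\bu\|\le C(\|\bA\bu\|+\|\bu\|).
\end{equation}
Suppose that $\|\bK\bu_N\|=1$ and $\|\bA\bu_N\|\to0$ along a sequence $N\to\infty$. Then $\liminf\|\bu_N\|>0$. The associated polynomials $p_N$ are bounded in $H_0^1(\Omega)$, so a subsequence converges in $L^2$ to some nonzero $p\in H_0^1(\Omega)$.

For a derivative $\partial^\alpha$ of order at most two, let $G_N^\alpha(\psi)$ be the LGL quadrature of $\psi\,\partial^\alpha p_N$ over the interior nodes. For $\psi\in C(\overline\Omega)$, Cauchy--Schwarz and \eqref{lowerorder} give
\[
|G_N^\alpha(\psi)|\le C\|\psi\|_\infty,\qquad \limsup_N|G_N^\alpha(\psi)|\le C\|\psi\|_{L^2}.
\]
If $\psi$ is a polynomial divisible by $(1-x^2)^2(1-y^2)^2$, the quadrature is exact for large $N$, so $G_N^\alpha(\psi)\to(-1)^{|\alpha|}\int p\,\partial^\alpha\psi$. These polynomials approximate every test function in $C^2(\overline\Omega)$. It follows that $p\in H^2(\Omega)$ and that $G_N^\alpha(\psi)\to\int\psi\,\partial^\alpha p$ for all $\psi\in C_c(\Omega)$. Take for $\psi$ a test function times each coefficient of $\mathcal L$, and sum. This gives $\mathcal Lp=0$, contradicting (H).
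\end{proof}

We say that $\bF$ has \emph{real symmetric form} if
\begin{equation}\label{SFD}
\bF=(\bU_2\otimes\bU_1)\,\bLa\,(\bU_2\otimes\bU_1)^\intercal\,g .
\end{equation}
Here $\bU_1,\bU_2$ are real matrices with $n$ rows and any number of columns, and $\bLa$ is a nonnegative diagonal matrix. All three may depend arbitrarily on $N$ and $\mathcal L$. The scaling $g\in C(\overline\Omega)$ is positive and independent of $N$.

The preconditioner of \cite{LGJW} is $(a(x)\bL_1+b(y)\bL_2)^{-1}$. By \cite[Theorem 3.1]{LGJW}, it has the form \eqref{SFD} with $g=1/(ab)$, $\bU_1=a^{1/2}\bQ_a$ and $\bU_2=b^{1/2}\bQ_b$, where $\bQ_a,\bQ_b$ are orthogonal. Since the number of columns is free, any sum of matrices \eqref{SFD} with the same $g$ again has this form.

\subsection{Construction of the preconditioner}

With $\bQ,\lambda_i,\bar x_i$ as in \eqref{Q}, define
\begin{equation}\label{FJ}
\begin{aligned}
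k_{ij}&=a_{11}(\bar x_i,\bar x_j)\lambda_i+a_{22}(\bar x_i,\bar x_j)\lambda_j,\\
\bF_J&=(\bQ\otimes\bQ)\diag\bigl(1/\max\{k_{ij},J^8\}\bigr)(\bQ\otimes\bQ)^\intercal .
\end{aligned}
\end{equation}
This has the form \eqref{SFD} with $g=1$ and square orthogonal factors. The coefficients enter only through the diagonal. Let $\varpi$ be the larger of the moduli of continuity of $a_{11}$ and $a_{22}$, and put $\eps_J=J^{-1}+\varpi(J^{-1})$.

\begin{thm}\label{thm:upper}
Assume {\rm(H)}, and let $J\ge J_0$ and $N\ge\max\{J^3,N_0\}$. Then $\|\bK\bF_J\|\le C$, and there is a matrix $\bR_J$ of rank at most $CJ^8$ such that
\begin{equation}\label{upper}
\|\bI-\bA(\bF_J+\bR_J)\|_H\le\rho+C\eps_J.
\end{equation}
The constant $C$ depends only on $\mathcal L$.
\end{thm}

\begin{proof}
For $a=a_{11}$ or $a_{22}$, put $a'=\sum_{k,l}a(\bar z_k,\bar z_l)\,\bPhi_l\otimes\bPhi_k$ and $\bu_{kl}=(\bPhi_l\otimes\bPhi_k)\bu$. Then
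\[
(a-a')\bu=\sum_{k,l}\bigl(a-a(\bar z_k,\bar z_l)\bigr)\bu_{kl}.
\]
By Theorem \ref{thm:basis}(i), at most four terms are nonzero at any node, and the term with index $(k,l)$ has norm at most $C\varpi(J^{-1})\|\bu_{kl}\|$. Since $\sum\|\bu_{kl}\|^2=\|\bu\|^2$, we get $\|a-a'\|\le C\varpi(J^{-1})$.

The matrix $\bK'=a_{11}'\bL_1'+a_{22}'\bL_2'$ is diagonal in the basis $\bQ\otimes\bQ$, with entries $k_{ij}\ge c(\lambda_i+\lambda_j)$. Hence $\|\bL_\nu'\bu\|\le C\|\bK'\bu\|$, and \eqref{LL} gives
\begin{equation}\label{KK}
\|\bK\bu\|\le C(\|\bK'\bu\|+J^7\|\bu\|).
\end{equation}
Next,
\[
\bA_0-\bK'=\sum_{\nu=1}^2\bigl(a_{\nu\nu}(\bL_\nu-\bL_\nu')+(a_{\nu\nu}-a_{\nu\nu}')\bL_\nu'\bigr),
\]
and $\|\bA_1\bu\|\le C(J^{-1}\|\bK\bu\|+J\|\bu\|)$ by \eqref{lowerorder}. Therefore
\begin{equation}\label{AK}
\|(\bA_0-\bK')\bu\|+\|\bA_1\bu\|\le C\bigl(\eps_J\|\bK'\bu\|+J^7\|\bu\|\bigr).
\end{equation}

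For $\bu=\bF_J\bff$ we have $\|\bK'\bu\|\le\|\bff\|$ and $\|\bu\|\le J^{-8}\|\bff\|$. So \eqref{KK} gives $\|\bK\bF_J\|\le C$, and the right side of \eqref{AK} is at most $C\eps_J\|\bff\|$.

Let $\mathcal F$ be the span of the tensor basis vectors with $k_{ij}\ge J^8$. By Theorem \ref{thm:basis}(iii), its codimension is at most $CJ^8$. For $\bff\in\mathcal F$ we have $\bK'\bu=\bff$, so Lemma \ref{lem:mixed} and \eqref{AK} give
\[
\|\bff-\bA\bu\|_H\le\|\bff-\bA_0\bu\|_H+\rho\|\bA_0\bu\|_H+\|\bA_1\bu\|_H\le(\rho+C\eps_J)\|\bff\|_H.
\]
Finally, let $\bPi$ be the $H$-orthogonal projection with kernel $\mathcal F$, and set
\begin{equation}\label{RJ}
\bR_J=(\bA^{-1}-\bF_J)\bPi .
\end{equation}
Then $\bI-\bA(\bF_J+\bR_J)=(\bI-\bA\bF_J)(\bI-\bPi)$, and \eqref{upper} follows.
\end{proof}

\begin{cor}\label{cor:opt}
Assume {\rm(H)}, take $J=\lfloor N^{1/9}\rfloor$, and put $\bP=\bF_J+\bR_J$. Then $\rank\bR_J=\cO(N^{8/9})$ and
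\[
\|\bI-\bA\bP\|_H\le\rho+o(1),\qquad \kappa_H(\bA\bP)\le\frac{1+\rho}{1-\rho}+o(1).
\]
In particular, all eigenvalues of $\bA\bP$ satisfy $|\lambda-1|\le\rho+o(1)$. If $a_{12}\equiv0$ and $a_{11},a_{22}$ are Lipschitz, ten steps of Euclidean GMRES reduce every residual by a factor $\cO(N^{-1/9})$.
\end{cor}

\begin{proof}
Only the last claim is not immediate from \eqref{upper}. In that case $\|\bI-\bA\bP\|_H\le CN^{-1/9}$, and \eqref{weights} gives $\|(\bI-\bA\bP)^{10}\|_E\le CN\|\bI-\bA\bP\|_H^{10}$.
\end{proof}

Forming \eqref{RJ} takes $\cO(J^8)$ solves with $\bA$, a number independent of $N$ when the accuracy $\eps_J$ is fixed. A Krylov method can do without the correction, at the price of a bounded delay. The proof uses the determinant technique for low-rank perturbations; cf.\ \cite{Nev}.

\begin{cor}\label{cor:gmres}
Assume {\rm(H)} and let $\rho<\vartheta<1$. There are $J$ and $C_\vartheta$, depending only on $\mathcal L$ and $\vartheta$, such that for $N\ge\max\{J^3,N_0\}$ the GMRES residuals for $\bA\bF_J$ in the $H$-inner product satisfy
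\[
\|\bm r_k\|_H\le C_\vartheta\vartheta^k\|\bm r_0\|_H,\qquad k\ge0.
\]
\end{cor}

\begin{proof}
Fix $J$ so that the right side of \eqref{upper} is less than $\vartheta$. Constants may now depend on $J$ and $\vartheta$. By \eqref{LL}, $\|\bF_J^{-1}\bu\|\le C\|\bK\bu\|$. With Lemma \ref{lem:stable}, this shows that $\bB=\bA\bF_J$ and $\bB^{-1}$ are uniformly bounded. Write $\bE=\bI-\bB=\bE_0+\bE_1$ with $\bE_1=\bA\bR_J$. Then $\bE_0$ obeys \eqref{upper}, and $\bE_1$ has bounded norm and bounded rank.

For $|z|\le1/\vartheta$ put $\mathbf M(z)=\bI-z(\bI-z\bE_0)^{-1}\bE_1$ and $d(z)=\det\mathbf M(z)=\sum_jd_jz^j$. At most $\rank\bE_1$ singular values of $\mathbf M(z)$ exceed $1$, so its determinant and adjugate are uniformly bounded. Hence
\[
d(z)(\bI-z\bE)^{-1}=\operatorname{adj}\mathbf M(z)\,(\bI-z\bE_0)^{-1}
\]
extends to a uniformly bounded analytic function on that disc. Cauchy's estimates give $|d_k|\le C\vartheta^k$ and $\|p_k(\bB)\|_H\le C\vartheta^k$, where $p_k(\lambda)=\sum_{j\le k}d_j(1-\lambda)^{k-j}$.

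Now $p_k(0)=d(1)+\cO(\vartheta^k)$. Also $|d(1)|\ge c$, because $\mathbf M(1)=(\bI-\bE_0)^{-1}\bB$ has a bounded inverse and differs from $\bI$ by a matrix of bounded rank. Use the residual polynomial $p_k/p_k(0)$ for large $k$, and the constant $1$ for the boundedly many remaining $k$.
\end{proof}

\subsection{The matching lower bound}\label{sec:lower}

Testing against a wave packet in $y$ reduces $\bA_2$ to a one-dimensional matrix. For $y_0\in(-1,1)$, let $\alpha,\beta,\gamma$ be the restrictions of $a_{11},a_{12},a_{22}$ to the line $y=y_0$, and put
\begin{equation}\label{At}
\bA(t)=\alpha\bL-2\ri t\beta\bD+t^2\gamma\in\mathbb C^{n\times n}.
\end{equation}

\begin{lem}\label{lem:slice}
Let $\chi$ be as in Lemma \ref{lem:packets}, and suppose that $|a_{kl}(x,y)-a_{kl}(x,y_0)|\le\eps$ for all $x$ and all $y\in\supp\chi$, where $\eps>0$. Put $\bGa_t=\bw_t^{\rm H}\otimes\bI$. If $|t|\le N/8$ and $|t|$ is large enough, depending on $\chi$ and $\eps$, then
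\[
\|(\bL+t^2)\bGa_t\bu\|\le2\|\bK\bu\|,\qquad
\|\bGa_t\bA_2\bu-\bA(t)\bGa_t\bu\|\le4\eps\|\bK\bu\|.
\]
\end{lem}

\begin{proof}
We have $\bGa_t\bL_1=\bL\bGa_t$ and
\begin{align*}
\bGa_t\bL_2-t^2\bGa_t&=\bigl((\bw_t-t^2\bL^{-1}\bw_t)^{\rm H}\otimes\bI\bigr)\bL_2,\\
\bGa_t\bD_1\bD_2-\ri t\bD\bGa_t&=-\bigl((\bL^{-\frac12}(\bD-\ri t)\bw_t)^{\rm H}\otimes\bI\bigr)\bL_2^{\frac12}\bD_1 .
\end{align*}
By Lemma \ref{lem:packets}(i) and \eqref{lowerorder}, each right side maps $\bu$ to a vector of norm at most $C_\chi|t|^{-1}\|\bK\bu\|$. This gives the first estimate. Freezing the coefficients at $y_0$ changes $\bGa_t\bA_2\bu$ by at most $3\eps\|\bw_t\|\|\bK\bu\|$, which gives the second.
\end{proof}

\begin{thm}\label{thm:lower}
Assume {\rm(H)}. For each $N$ let $\bP=\bF+\bR$, where $\bF$ has the form \eqref{SFD} and $\rank\bR=o(N)$. Then
\[
\liminf_{N\to\infty}\kappa_H(\bA\bP)\ge\frac{1+\rho}{1-\rho},\qquad
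\liminf_{N\to\infty}\|\bI-\bA\bP\|_H\ge\rho.
\]
Both inequalities also hold with $E$ in place of $H$.
\end{thm}

\begin{proof}
The point is that a real basis cannot distinguish the frequencies $(\xi,\eta)$ and $(\xi,-\eta)$, while $\bA$ can.

\emph{Step 1: localisation.} Write either norm in \eqref{norms} as $\|\bu\|_\mu=\|\mu\bu\|$. By \eqref{weights}, $c\le\mu\le CN$, and $\mu$ converges locally uniformly in $\Omega$ to a positive continuous function. We may discard those $N$ for which $\bA\bP$ is singular. Fix $(x_0,y_0)\in\Omega$. Let $\mu_0,g_0,a_{kl}^0$ be the limiting values there, and put $\rho_0=|a_{12}^0|/(a_{11}^0a_{22}^0)^{1/2}$.

Given a small $\eps>0$, choose amplitudes $\chi_1,\chi_2$ as in Lemma \ref{lem:packets}, supported near $x_0$ and $y_0$ respectively. Take the supports so small that Lemma \ref{lem:slice} applies to $\chi_2$, and that for large $N$ the functions $\mu,g,a_{kl}$ are within $\eps$ of $\mu_0,g_0,a_{kl}^0$ on the product of the supports. All estimates below hold for $N$ large, depending on $\eps$.

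Let $m=o(N)$ be a positive integer, and put
\[
t=\sqrt{mN},\qquad \xi=t/(a_{11}^0)^{\frac12},\qquad \eta=\pm t/(a_{22}^0)^{\frac12},
\]
with the sign chosen so that $a_{12}^0\eta\ge0$. Then $m=o(t)$ and $t=o(N)$. The symbol values at the two frequencies are
\[
\lambda_\pm=a_{11}^0\xi^2\pm2a_{12}^0\xi\eta+a_{22}^0\eta^2=2t^2(1\pm\rho_0).
\]
For a unit vector $\bv\in\mathcal V_{\chi_1}(\xi,m)$, set $\bphi_\pm=\bw_{\pm\eta}\otimes\bv$, where $\bw_{\pm\eta}$ has amplitude $\chi_2$. By \eqref{consistent} and Lemma \ref{lem:packets}(ii),
\[
\bA\bphi_\pm=(a_{11}\xi^2\pm2a_{12}\xi\eta+a_{22}\eta^2)\bphi_\pm+o(t^2),
\]
and $\bA\bphi_\pm=\cO(N^{-\infty})$ off the product of the supports. Hence, uniformly in $\bv$,
\begin{equation}\label{symbol}
\|\bA\bphi_\pm\|_\mu=(1+\cO(\eps))\mu_0\lambda_\pm .
\end{equation}

\emph{Step 2: the symmetry.} Write $\bF=\bS g$, so that $\bS$ is symmetric and positive semidefinite. Since $\bU_2$ is real and $\bw_{-\eta}=\overline{\bw_\eta}$, the number
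\[
S:=\ip{\bS\bphi_\pm}{\bphi_\pm}=\sum_{i,j}\Lambda_{ij}\,|(\bU_1^\intercal\bv)_i|^2\,|(\bU_2^\intercal\bw_{\pm\eta})_j|^2
\]
is the same for both signs. Here $\Lambda_{ij}$ is the diagonal entry of $\bLa$ with tensor index $(i,j)$. We require that
\[
\bR g^{-1}\bphi_+=\bm0,\qquad \bR\bP^{-1}\bphi_-=\bm0,\qquad
\bS\bphi_+\ \text{lie in the subspace of \eqref{compact}}.
\]
These are at most $2\rank\bR+C\eps^{-2}$ linear conditions on $\bv$. Choose $m=o(N)$ larger than this number. Then a unit vector $\bv$ satisfies all of them.

\emph{Step 3: an upper bound for $S$.} Put $\bu=\bP g^{-1}\bphi_+=\bS\bphi_+$ and $\bm z=\bGa_\eta\bu$, so that $S=\ip{\bm z}{\bv}$. By \eqref{compact} and Lemma \ref{lem:slice},
\[
|\ip{\bA\bu}{\bphi_+}-\ip{\bA(\eta)\bm z}{\bv}|\le C\eps\|\bK\bu\|,\qquad
\|\bL\bm z\|+t\|\bD\bm z\|+t^2\|\bm z\|\le C\|\bK\bu\|.
\]
Freezing the coefficients of $\bA(\eta)$ at $x_0$ changes the second inner product by at most $C\eps\|\bK\bu\|$. The frozen matrix is Hermitian, and by Lemma \ref{lem:packets}(ii) it maps $\bv$ to $\lambda_+\bv+o(t^2)$. Therefore
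\[
\lambda_+S\le|\ip{\bA\bu}{\bphi_+}|+C\eps\|\bK\bu\|.
\]
Lemma \ref{lem:stable} and $\mu\ge c$ give $\|\bK\bu\|\le C\|\bA\bu\|_\mu$. Thus
\begin{equation}\label{Sup}
\lambda_+S\le(1+C\eps)\mu_0^{-1}\|\bA\bu\|_\mu\le(1+C\eps)g_0^{-1}\|\bA\bP\|_\mu .
\end{equation}

\emph{Step 4: a lower bound for $S$.} Put $\bff=\bP^{-1}\bphi_-=(\bA\bP)^{-1}\bA\bphi_-$. Since $\bR\bff=\bm0$, we have $\bS g\bff=\bphi_-$. The Cauchy--Schwarz inequality for $\bS$, followed by \eqref{symbol}, gives
\begin{equation}\label{Slow}
\|\bphi_-\|^4\le S\,\ip{\bphi_-}{g\bff}
\le(1+C\eps)S\,\frac{g_0}{\mu_0}\|\bff\|_\mu
\le(1+C\eps)S\,g_0\lambda_-\|(\bA\bP)^{-1}\|_\mu .
\end{equation}
As $\|\bphi_-\|\to1$, \eqref{Sup} and \eqref{Slow} show that the condition number is at least $(1-C\eps)\lambda_+/\lambda_-$. Let $\eps\to0$ and take the supremum over $(x_0,y_0)$. This proves the first inequality. The second follows because $\|\bI-\bA\bP\|_\mu\le\vartheta<1$ bounds the condition number by $(1+\vartheta)/(1-\vartheta)$.
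\end{proof}

By Corollary \ref{cor:opt}, both bounds are attained in the $H$-norm. Separable surrogates are in general much further from the optimum, even after diagonal scaling.

\begin{prop}\label{prop:sep}
Assume {\rm(H)}. Fix positive continuous functions $a(x),b(y),g(x,y)$ on $\overline\Omega$, and let $\bP=(a\bL_1+b\bL_2)^{-1}g+\bR$ with $\rank\bR=o(N)$. For $\kappa=\kappa_H$ and $\kappa=\kappa_E$,
\[
\liminf_{N\to\infty}\kappa(\bA\bP)\ge\frac{\max\Theta}{\min\Theta},\qquad
\Theta=g\,\frac{a_{11}\xi^2+2a_{12}\xi\eta+a_{22}\eta^2}{a\xi^2+b\eta^2},
\]
where the extrema are over $\overline\Omega$ and $\xi^2+\eta^2=1$. If $a_{11}=e^{Mxy}$, $a_{22}=e^{-Mxy}$ and $a_{12}=0$, with $M>0$, this ratio is at least $e^{2M}$ for all $a,b,g$.
\end{prop}

\begin{proof}
Take any interior point and any direction with $\xi\eta\ne0$. Form $\bphi_+$ as in Step 1 above, with a frequency of size $t$ in that direction and $m=\rank\bR+1$. Choose $\bv$ so that $\bff=g^{-1}(a\bL_1+b\bL_2)\bphi_+$ satisfies $\bR\bff=\bm0$. Then $\bA\bP\bff=\bA\bphi_+$. Applying \eqref{symbol} to both operators gives $\|\bA\bP\bff\|_\mu/\|\bff\|_\mu=(1+\cO(\eps))\Theta$. The first claim follows by continuity of $\Theta$.

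In the example, the logarithm of the ratio of $\Theta$ in the two coordinate directions is $2Mxy-\log a(x)+\log b(y)$. Its alternating sum over the four corners is $8M$, so its modulus is at least $2M$ at one of them.
\end{proof}

\subsection{Arbitrary complex bases}

The symmetry used in Theorem \ref{thm:lower} is lost if the bases are complex or if the two transforms are unrelated. On a periodic grid, for instance, complex exponentials diagonalise a constant mixed derivative exactly. We therefore consider the general form
\begin{equation}\label{GFD}
\bF=(\bV_2\otimes\bV_1)\,\bLa\,(\bU_2\otimes\bU_1),\qquad \sup_N\|\bK\bF\|<\infty,
\end{equation}
with arbitrary $\bU_\nu,\bV_\nu\in\mathbb C^{n\times n}$ and an arbitrary complex diagonal $\bLa$. The bound says that $\bF$ maps discrete $L^2$ boundedly into discrete $H^2$. It places no restriction on the conditioning of the factors. It holds for $\bF_J$ by Theorem \ref{thm:upper}, and for the preconditioner of \cite{LGJW} by Lemma \ref{lem:mixed} applied to the surrogate.

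\begin{thm}\label{thm:general}
Assume {\rm(H)} and $a_{12}\not\equiv0$. There is $c_*>0$, depending only on $(a_{kl})$, such that
\[
\liminf_{N\to\infty}\|\bI-\bA(\bF+\bR)\|_H\ge c_*
\]
whenever $\bF$ satisfies \eqref{GFD} and $\rank\bR=o(N)$. If $a_{11}=a_{22}=1$ and $a_{12}=\rho$, one may take $c_*=c_0\rho$ with an absolute constant $c_0>0$.
\end{thm}

The proof is in Appendix \ref{app:general}. Together with Corollary \ref{cor:opt}, the theorem shows that this class contains a sequence with $\|\bI-\bA(\bF+\bR)\|_H\to0$ exactly when $a_{12}\equiv0$.

\section{Fast diagonalisation in three dimensions}\label{sec:3d}

On $\Omega=(-1,1)^3$ we treat operators without mixed derivatives,
\begin{equation}\label{pde3}
\mathcal Lu=-\sum_{\nu=1}^3a_{\nu\nu}\partial_\nu^2u+\sum_{\nu=1}^3q_\nu\partial_\nu u+su,
\end{equation}
where every coefficient may depend on all three variables. Let $\bA$ be the collocation matrix conjugated by $(\bW\otimes\bW\otimes\bW)^{1/2}$, and put $\bK=\bL_1+\bL_2+\bL_3$. Define $\bF_J$ as in \eqref{FJ}, with $\bQ\otimes\bQ\otimes\bQ$ and
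\[
k_{i_1i_2i_3}=\sum_{\nu=1}^3a_{\nu\nu}(\bar x_{i_1},\bar x_{i_2},\bar x_{i_3})\lambda_{i_\nu}.
\]
The modulus of continuity in $\eps_J$ now includes $a_{33}$, and the weight in $\|\cdot\|_H$ is $(a_{11}a_{22}a_{33})^{-1/2}$.

\begin{thm}\label{thm:3d}
Let \eqref{pde3} satisfy {\rm(H)} on the cube. There is $N_0$ such that $\|\bK\bu\|\le C\|\bA\bu\|$ for $N\ge N_0$. For $J\ge J_0$ and $N\ge\max\{J^3,N_0\}$, there is $\bR_J$ of rank at most $CJ^{12}$ with
\[
\|\bI-\bA(\bF_J+\bR_J)\|_H\le C\eps_J .
\]
For $J=\lfloor N^{1/13}\rfloor$, the rank is $o(N)$ and the right side tends to zero.
\end{thm}

\begin{proof}
The derivation of \eqref{KK} and \eqref{AK} is unchanged, except that eight blocks may meet at a node. As there is no mixed term,
\[
\|(\bA-\bK')\bu\|\le C(\eps_J\|\bK'\bu\|+J^7\|\bu\|).
\]
For one fixed large $J$, this and \eqref{KK} imply \eqref{garding} for $N\ge J^3$. The rest of the proof of Lemma \ref{lem:stable} does not use the dimension, and it gives the first claim.

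By Theorem \ref{thm:basis}(iii), at most $CJ^{12}$ of the numbers $k_{i_1i_2i_3}$ are below $J^8$. On the span of the remaining basis vectors, the last display gives $\|\bff-\bA\bF_J\bff\|\le C\eps_J\|\bff\|$. Define $\bR_J$ by \eqref{RJ}.
\end{proof}

\section{Conclusion}\label{sec:end}

Under (H), and with corrections of rank $o(N)$, the best limiting weighted condition number that real symmetric fast diagonalisation can give for LGL collocation on the square is $(1+\rho)/(1-\rho)$. A basis independent of the coefficients attains it. Nonseparability and contrast thus limit the separable surrogate but not the algebraic form, while a mixed derivative obstructs even the general form \eqref{GFD}. Three questions are left open.
\begin{itemize}
\item[(i)] For the complex form \eqref{GFD} with $a_{12}\not\equiv0$, we only know that the optimal limit of $\|\bI-\bA\bP\|_H$ lies in $[c_*,\rho]$.
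\item[(ii)] We have not optimised the rank $\cO(J^8)$. Whether a small $J$ already helps at practical degrees has to be tested numerically.
\item[(iii)] We do not claim that the lower bound for $\kappa_E$ is attained, and we prove nothing about mixed derivatives on the cube or about degenerate coefficients.
\end{itemize}

\appendix

\section{Proof of Lemma \ref{lem:fold}}\label{app:fold}

We first estimate commutators with smooth cut-offs, then compare $\bL$ with a Toeplitz operator, and finally combine the two estimates. All constants here are absolute, and vectors in $\mathbb C^n$ are extended by zero to $\mathbb Z$.

On $\ell^2(\mathbb Z)$, let $\bY=\diag(y_j)$, and let $\bT$ be the Toeplitz operator with symbol $\ell^{-2}\operatorname{dist}(\xi,2\pi\mathbb Z)^2$. Its entries are
\begin{equation}\label{T}
T_{ii}=\frac{\pi^2}{3\ell^2},\qquad T_{ij}=\frac{2(-1)^{i+j}}{\ell^2(i-j)^2}\quad(i\ne j).
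\end{equation}

\subsection{Commutators with cut-offs}

Call $f:\mathbb R\to\mathbb R$ a \emph{cut-off} if $|f^{(k)}|\le C\delta^{-k}$ for $0\le k\le4$ and $f'$ is supported in an interval of length $C\delta$.

\begin{lem}\label{lem:cut}
For every cut-off $f$,
\[
\|[\bL,f(\bX)]\bu\|\le C(\eps\|\bL\bu\|+\eps^{-1}\delta^{-2}\|\bu\|).
\]
The same holds with $(\bT,\bY)$ in place of $(\bL,\bX)$.
\end{lem}

\begin{proof}
By \eqref{basic},
\[
\frac{\rm d}{{\rm d}t}\,e^{-\ri t\bX}\bL e^{\ri t\bX}=-2\ri e^{-\ri t\bX}\bD e^{\ri t\bX}.
\]
So $G(t)=\|\bL^{1/2}e^{\ri t\bX}\bu\|$ satisfies $|(G^2)'|\le2G\|\bu\|$, which gives $G(t)\le G(0)+|t|\|\bu\|$. Applied to $\bu$, the right side of the last display has norm at most $2G(t)$. Integrating in $t$ yields
\begin{equation}\label{exp}
\|[\bL,e^{\ri t\bX}]\bu\|\le2|t|\|\bL^{\frac12}\bu\|+t^2\|\bu\|.
\end{equation}
Conjugating $\bT$ by $e^{\ri t\bY}$ translates its symbol by $t\ell$. This changes the square root of the symbol by at most $|t|$, so \eqref{exp} holds for $(\bT,\bY)$ as well.

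Fourier inversion of $f'$ gives, entry by entry,
\[
[\bL,f(\bX)]=\frac1{2\pi}\int_{\mathbb R}\frac{\widehat{f'}(t)}{\ri t}\,[\bL,e^{\ri t\bX}]\,{\rm d}t,
\qquad |\widehat{f'}(t)|\le C(1+\delta|t|)^{-3}.
\]
Hence $\|[\bL,f(\bX)]\bu\|\le C(\delta^{-1}\|\bL^{1/2}\bu\|+\delta^{-2}\|\bu\|)$. It remains to use $\delta^{-1}\|\bL^{1/2}\bu\|\le\eps\|\bL\bu\|+\eps^{-1}\delta^{-2}\|\bu\|$. The argument for $\bT$ is identical.
\end{proof}

\subsection{Comparison with the Toeplitz operator}

\begin{lem}\label{lem:toeplitz}
If $\bv$ is supported in $I_3$, then
\[
\|\bL\bv-\bT\bv\|\le C\bigl(\eps\min\{\|\bL\bv\|,\|\bT\bv\|\}+\eps^{-1}\delta^{-2}\|\bv\|\bigr).
\]
\end{lem}

\begin{proof}
Put $\mathcal E=\eps(\|\bL\bv\|+\|\bT\bv\|)+\eps^{-1}\delta^{-2}\|\bv\|$. It suffices to bound the left side by $C\mathcal E$, since for small $\eps_0$ the larger of the two norms can then be absorbed. Let $\chi$ be a cut-off equal to $1$ on $[-4\delta,4\delta]$ and to $0$ outside $[-5\delta,5\delta]$.

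\emph{Rows outside $I_6$.} By \eqref{grid}, on these rows $\bL\bv=[\bL,\chi(\bX-z)]\bv$ and $\bT\bv=[\bT,\chi(\bY)]\bv$. Both are $\cO(\mathcal E)$ by Lemma \ref{lem:cut}.

\emph{Rows in $I_6$.} Let $\bSi=\diag(\sigma^{-1}\sin\theta_j)$, whose entries on $I_6$ are $1+\cO(\eps)$. The function
\[
f(x)=1+\chi(x-z)\bigl(\sigma^{-1}\sqrt{1-x^2}-1\bigr)
\]
is a cut-off with $f=1+\cO(\eps)$ and $\bSi\bv=f(\bX)\bv$. By Lemma \ref{lem:cut}, $\bSi\bL\bSi\bv=\bL\bv+\cO(\mathcal E)$ on $I_6$. It remains to compare $\bSi\bL\bSi$ with $\bT$.

We use the identity
\begin{gather*}
\frac{\sin\theta\sin\phi}{(\cos\theta-\cos\phi)^2}=\frac1{(\theta-\phi)^2}+k(\theta,\phi),\\
k(\theta,\phi)=\frac1{4\sin^2\frac{\theta-\phi}2}-\frac1{(\theta-\phi)^2}-\frac1{4\sin^2\frac{\theta+\phi}2}.
\end{gather*}
On the range of angles belonging to $I_6$, the function $k$ is smooth, with $|k|\le C\sigma^{-2}$ and $|\partial_\phi k|\le C\sigma^{-3}$. By \eqref{spacing},
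\[
(\theta_i-\theta_j)^{-2}=h^{-2}(i-j)^{-2}+\cO\bigl(\sigma^{-2}(i-j)^{-2}\bigr).
\]
For the diagonal entries, $\pi^2/(3h^2)=N(N+1)/3+1/12$. So \eqref{entries} and \eqref{T} give, for all $i,j\in I_6$,
\[
(\bSi\bL\bSi-\bT)_{ij}=2\sigma^{-2}(-1)^{i+j}k(\theta_i,\theta_j)+\cO\bigl(\sigma^{-4}(1+|i-j|)^{-2}\bigr).
\]
By Schur's test, the second part has norm $\cO(\sigma^{-4})=\cO(\delta^{-2})$.

For the first part, apply $|\sum_j(-1)^jc_j|\le\frac12\sum_j|c_{j+1}-c_j|$ to $c_j=k(\theta_i,\theta_j)v_j$. The symbol of $\bT$ shows that $\sum_j|v_{j+1}-v_j|^2\le\ell^2\|\bT^{1/2}\bv\|^2$, and $I_6$ has $\cO(\delta/\ell)$ elements. By Cauchy--Schwarz in $j$ and summation over $i\in I_6$, the first part maps $\bv$ to a vector of norm at most
\[
C\,\frac{\delta}{\ell\sigma^2}\Bigl(\frac{\ell}{\sigma^2}\|\bT^{\frac12}\bv\|+\frac h{\sigma^3}\|\bv\|\Bigr)
=C\delta\bigl(\sigma^{-4}\|\bT^{\frac12}\bv\|+\sigma^{-6}\|\bv\|\bigr).
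\]
Since $\delta\le\sigma^2$, this is at most $C(\delta^{-1}\|\bT^{1/2}\bv\|+\delta^{-2}\|\bv\|)\le C\mathcal E$.
\end{proof}

\subsection{Completion of the proof}

Write $\bPi=\bPi_z$, and now put $\mathcal E=\eps\|\bL\bu\|+\eps^{-1}\delta^{-2}\|\bu\|$. Let $\chi_0$ be a cut-off equal to $1$ for $|x-z|\le2\delta$ and to $0$ for $|x-z|\ge3\delta$. Let $\chi_-$ equal $1-\chi_0$ for $x<z$ and $0$ otherwise. Then $\bPi=\bPi\chi_0(\bX)+\chi_-(\bX)$. With $\bv=\chi_0(\bX)\bu$,
\[
[\bL,\bPi]\bu=[\bL,\bPi]\bv+\bPi[\bL,\chi_0(\bX)]\bu+[\bL,\chi_-(\bX)]\bu .
\]
By Lemma \ref{lem:cut}, the last two terms are $\cO(\mathcal E)$, and $\eps\|\bL\bv\|\le C\mathcal E$. Both $\bv$ and $\bPi\bv$ are supported in $I_3$, and
\[
[\bL,\bPi]\bv=-\bPi(\bL-\bT)\bv+[\bT,\bPi]\bv+(\bL-\bT)\bPi\bv .
\]
The first term is $\cO(\mathcal E)$ by Lemma \ref{lem:toeplitz}, which also gives $\eps\|\bT\bv\|\le C\mathcal E$.

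By \eqref{fold}, $\bPi=b(\bY/\delta)^2+b(\bY/\delta)b(-\bY/\delta)\mathcal R$, where the reflection $(\mathcal R\bv)_j=v_{2j_*-j}$ is unitary and commutes with $\bT$. The second term is therefore $\cO(\mathcal E)$ by Lemma \ref{lem:cut}. It follows that $\eps\|\bT\bPi\bv\|\le C\mathcal E$, so the third term is $\cO(\mathcal E)$ by Lemma \ref{lem:toeplitz}. \qed

\section{Proof of Theorem \ref{thm:general}}\label{app:general}

Choose $(x_0,y_0)\in\Omega$ with $a_{12}(x_0,y_0)\ne0$, and let $\alpha,\beta,\gamma$ and $\bA(t)$ be as in \eqref{At}. Define
\[
\bZ=\alpha\bL+N^2\gamma,\qquad \bY_1=N^2\gamma\bZ^{-1},\qquad \bY_2=N\beta\bD\bZ^{-1}.
\]
The cross term in $\|(\alpha\gamma)^{-1/2}\bZ\bu\|^2$ is $2N^2\ip{\bL\bu}{\bu}\ge0$. Hence $\bZ$ is invertible and
\begin{equation}\label{Zbound}
\|\bL\bZ^{-1}\|+N\|\bD\bZ^{-1}\|+N^2\|\bZ^{-1}\|\le C.
\end{equation}
We show first that the commutator of $\bY_1$ and $\bY_2$ stays away from zero. We then show that an accurate preconditioner would place them close to a commuting pair.

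\subsection{A commutator that does not tend to zero}

\begin{lem}\label{lem:noncomm}
We have $\liminf_N\|[\bY_1,\bY_2]\|>0$.
\end{lem}

\begin{proof}
We test on the most oscillatory grid vectors. For real $\psi\in C_c(-1,1)$, put $\be[\psi]=N^{-1/2}((-1)^j\psi(x_j))_j$. By \eqref{entries}, the $i$th entry of $N^{-2}\bL\be[\psi]$ is $N^{-1/2}(-1)^i$ times
\[
\frac{(1+1/N)\psi(x_i)}{3(1-x_i^2)}+\sum_{j\ne i}\frac{2\psi(x_j)}{N^2(x_i-x_j)^2}.
\]
On a compact neighbourhood of $\supp\psi$ in $(-1,1)$, \eqref{spacing} gives $N|x_{i+k}-x_i|\ge c|k|$. For fixed $k$ it also gives $N(x_{i+k}-x_i)=\pi k(1-x_i^2)^{1/2}+o(1)$. Since $\sum_{k\ne0}k^{-2}=\pi^2/3$, the sum equals $2\psi(x_i)/(3(1-x_i^2))+o(1)$, uniformly on that neighbourhood. Outside it, the sum is $\cO(1/N)$. Thus, in norm,
\[
N^{-2}\bL\be[\psi]=\be[\psi/(1-x^2)]+o(1).
\]

Put $\varrho=\alpha/(1-x^2)+\gamma$ and $p=\gamma/\varrho$. Both $N^{-2}\bZ$ and its transpose map $\be[\psi]$ to $\be[\varrho\psi]+o(1)$. By \eqref{Zbound}, up to $o(1)$,
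\[
\bY_1\be[\psi]=\be[p\psi],\qquad \bY_1^\intercal\be[\psi]=\be[p\psi],\qquad
\bY_2\be[\psi]=N^{-1}\beta\bD\be[\psi/\varrho].
\]
For real $\varphi,\psi\in C_c(-1,1)$ with disjoint supports, \eqref{entries} now gives
\begin{equation}\label{comm}
\ip{[\bY_1,\bY_2]\be[\psi]}{\be[\varphi]}
=\frac1{N^2}\sum_{i\ne j}\beta(x_i)\varphi(x_i)\,\frac{p(x_i)-p(x_j)}{x_i-x_j}\,\frac{\psi(x_j)}{\varrho(x_j)}+o(1).
\end{equation}
The function $p$ is positive on $(-1,1)$ and tends to $0$ at $1$. So there is $x_*\in(x_0,1)$ with $p(x_*)<p(x_0)$. Take $\varphi,\psi\ge0$ supported in small neighbourhoods of $x_0,x_*$ respectively, and positive at those points. All nonzero terms in \eqref{comm} then have the same sign. By \eqref{spacing}, at least $cN^2$ of them have modulus at least $c$.
\end{proof}

\subsection{Completion of the proof}

Since $\|\cdot\|_H$ and $\|\cdot\|$ are equivalent, we may use the latter. Suppose that $\|\bI-\bA(\bF+\bR)\|\le\vartheta$ along a sequence $N\to\infty$, where $\vartheta>0$ is small. Put $M_0=1+\sup_N\|\bK\bF\|$. Below, $C$ and the constants in $\cO(\vartheta)$ depend only on $(a_{kl})$, and not on $M_0$. The threshold for ``large $N$'' may depend on all the data.

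\emph{Step 1: removing the low-rank part.} The matrix $\bA\bF$ is uniformly bounded, hence so is $\bA\bR$. Apply \eqref{compact} with $\eps=\vartheta/M_0$. It shows that $\bA_1\bF=(\bA_1\bK^{-1})\bK\bF$ is a matrix of norm at most $\vartheta$ plus a matrix of bounded norm and bounded rank. Consequently
\[
\bA_2\bF=\bI+\bE+\bR',\qquad \|\bE\|\le2\vartheta,\qquad \|\bR'\|_*=o(N),
\]
where $\|\cdot\|_*$ is the sum of the singular values.

Choose $\chi$ as in Lemma \ref{lem:slice} for this $\eps$, and put $m=\lceil(N(1+\|\bR'\|_*))^{1/2}\rceil=o(N)$. Fix $\zeta\in\{-\frac1{10},\frac1{20},\frac1{10}\}$, and let $t_k=\zeta N+k\tau$ for $1\le k\le m$. By duality, Lemma \ref{lem:packets}(ii) gives $\sum_k\|\bGa_{t_k}\bu\|^2\le C_\chi^2\|\bu\|^2$. Applying this to the singular vectors of $\bR'$ yields
\[
\sum_{k=1}^m\|\bGa_{t_k}\bR'\bGa_{t_k}^{\rm H}\|\le C_\chi^2\|\bR'\|_* .
\]
Hence some $t=t_k=\zeta N+o(N)$ satisfies $\|\bGa_t\bR'\bGa_t^{\rm H}\|=o(1)$.

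\emph{Step 2: three slices.} For this $t$, put $\bF_\zeta=\bGa_t\bF\bGa_t^{\rm H}$. By \eqref{GFD}, $\bF_\zeta=\bV_1\bLa_\zeta\bU_1$ with a diagonal matrix $\bLa_\zeta$. Since $\bGa_t\bGa_t^{\rm H}=\|\bw_t\|^2\bI$, Lemma \ref{lem:slice} gives
\[
\|\bA(t)\bF_\zeta-\bI\|\le6\vartheta+o(1),\qquad \|(\bL+t^2)\bF_\zeta\|\le2M_0+o(1).
\]
By the second bound, replacing $\bA(t)$ with $\bA(\zeta N)$ in the first costs $o(1)$. So $\|\bA(\zeta N)\bF_\zeta-\bI\|\le7\vartheta$ for large $N$. If $\vartheta\le1/14$, then $\bF_\zeta$, $\bU_1$ and $\bV_1$ are invertible, and
\[
\bF_\zeta^{-1}=(\bI+\cO(\vartheta))\bA(\zeta N)\in\mathcal D:=\{\bU_1^{-1}\mathbf C\bV_1^{-1}:\mathbf C\text{ diagonal}\}.
\]

\emph{Step 3: commutation.} The matrix $\bA(\zeta N)$ is a quadratic polynomial in $\zeta$. Hence $\bZ$, $N^2\gamma$ and $N\beta\bD$ are fixed linear combinations of its values at the three chosen points. Let $\bB_0,\bB_1,\bB_2\in\mathcal D$ be the same combinations of the matrices $\bF_\zeta^{-1}$. By \eqref{Zbound},
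\[
\bB_0\bZ^{-1}=\bI+\cO(\vartheta),\qquad \bB_k\bZ^{-1}=\bY_k+\cO(\vartheta),\quad k=1,2.
\]
If $\vartheta$ is below a threshold depending only on $(a_{kl})$, then $\bB_0$ is invertible and $\bB_k\bB_0^{-1}=\bY_k+\cO(\vartheta)$. These two matrices have the form $\bU_1^{-1}\mathbf C\bU_1$ with $\mathbf C$ diagonal, so they commute. Therefore
\[
\|[\bY_1,\bY_2]\|\le C\vartheta
\]
for large $N$ in the sequence. Lemma \ref{lem:noncomm} now bounds $\vartheta$ below by a positive constant depending only on $(a_{kl})$.

If $a_{11}=a_{22}=1$ and $a_{12}=\rho$, the constant $C$ and the thresholds for $\vartheta$ are absolute, and $[\bY_1,\bY_2]$ is proportional to $\rho$. This gives $c_*=c_0\rho$. \qed

\end{document}
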